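# Optimal Design of a Success-Based Step-Size Rule for Large Populations: Half Speed on Spherical Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Evolution Strategy of Correa, Wanner and Fonseca, the step size is multiplied by $\alpha_s\ge1$ after a successful generation and by $\alpha_f\le1$ otherwise. The best exponential decay constant, or speed, that any choice of the two factors can achieve is determined up to $o(1)$ as the number of offspring $\lambda$ tends to infinity. On spherical functions of a fixed number $n$ of variables, with mutations uniform in a ball, it is $\frac1{2n}\ln\frac{\lambda}{\ln\ln\lambda}$ under plus selection and $\frac1{2n}\ln\frac{2\lambda}{e\ln\lambda\,\ln\ln\lambda}$ under comma selection. Both values are asymptotically half of the optimum over all step-size rules. The loss is due to lack of memory. Among rules with $m$ states that observe only success or failure, and in which no cycle of successes shrinks the step size, the best one attains asymptotically the fraction $m/(m+1)$ of the optimum. This holds for a class of light-tailed mutations that includes the Gaussian. The Lyapunov function originally used for the strategy is shown to certify only bounded speeds.

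**Keywords:** Step-size Adaptation, Evolution Strategy, Lyapunov Function, Convergence Rate, Parallel Speed-up

## 1 Introduction

Evolution strategies (ESs) can evaluate their $\lambda$ offspring in parallel, so it matters how the progress per generation grows with $\lambda$. Correa, Wanner and Fonseca [1] designed a success-based step-size rule for $(1\overset{+}{,}\lambda)$-ESs on symmetric unimodal functions of one variable. For each $\lambda\le7$, they chose its two factors so as to maximize a speed certified by a Lyapunov function. The certified speeds level off, reaching about $0.044$ under comma selection and $0.105$ under plus selection.

The present work asks how fast this rule can really be when both factors are tuned to a large $\lambda$. The answer is found up to an additive $o(1)$, on spherical functions in any fixed dimension $n$. The levelling off comes from the Lyapunov function, and the true optimal speed grows like $(\ln\lambda)/(2n)$. This is half of what an ideal step size would give. A generation with a good step size reduces the distance to the optimum by a factor of about $\lambda^{1/n}$. The step size is then far too large, but the rule has just seen a success and may not reduce it, so the next generation is wasted.

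The lower-order terms determine the optimal parameters to first order. They also show that elitism remains valuable in large populations: the advantage of plus over comma selection grows like $(\ln\ln\lambda)/(2n)$. Finally, the fraction $1/2$ is the first term of a sequence $m/(m+1)$ indexed by the memory of the rule.

## 2 Literature Review

The analysis in [1] applies the stochastic Lyapunov method of Semenov and Terkel [2]. For the $(1+1)$-ES with a success-based rule, linear convergence has been proved by Markov chain methods [3] and by drift analysis [4]. The dependence of the rate on dimension and conditioning is studied in [5], and runtime bounds for ESs with several offspring in high dimension are given in [6]. The Lyapunov functions below penalize step sizes that are too small, an idea also used in [1, 4].

The closest results concern large populations. Fournier and Teytaud [7] bound the speed of comparison-based ESs by quantities logarithmic in $\lambda$. Jebalia and Auger [8] study ESs whose step size is artificially kept proportional to the distance to the optimum, and observe logarithmic growth numerically. Teytaud and Teytaud [9] point out that rules which change the step size by a bounded factor, such as the one-fifth rule, cannot achieve this growth, and they propose corrections that depend on $\lambda$. The need for factors that depend on $\lambda$ is thus their observation. These works do not give the leading constant of an optimally tuned success rule, its lower-order terms, or its dependence on memory.

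In discrete optimization, optimal success rules for the $(1+1)$-EA on LeadingOnes are determined in [10], and plus and comma selection are compared in [11].

## 3 The ES under Study

The objective is $f(x)=g(\|x\|)$ on $\mathbb R^n$, where $g$ is strictly increasing and the norm is Euclidean. For $n=1$ this is, up to translation, the class considered in [1]. The starting point consists of any $x_0\ne0$ and $d_0>0$.

Generation $t$ creates the offspring $x_t+d_t\mu_{i,t}$, $i=1,\dots,\lambda$, with independent and identically distributed (i.i.d.) mutations $\mu_{i,t}$. Let $y_t$ be the best offspring. The generation is a *success* if $f(y_t)\le f(x_t)$, and a *failure* otherwise. Under comma selection, $x_{t+1}=y_t$. Under plus selection, $x_{t+1}=y_t$ after a success and $x_{t+1}=x_t$ after a failure. The rule of [1] is

$$
d_{t+1}=\begin{cases}\alpha_s d_t&\text{after a success,}\\ \alpha_f d_t&\text{after a failure,}\end{cases}\qquad \alpha_s\ge1,\quad 0<\alpha_f\le1. \tag{1}
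$$

Mutations are called *uniform* if they are uniformly distributed in the unit ball, as in [1]. They are called *admissible* if $\|\mu_{i,t}\|$ has finite moments of all orders and their density is bounded above everywhere and bounded away from zero on the unit ball. Uniform and Gaussian mutations are admissible.

An *$m$-state rule* has at most $m$ internal states. For each state and each outcome (success or failure), it prescribes the next state and a positive factor that multiplies the step size. The product of the factors along any cycle of success transitions is required to be at least $1$. This extends the condition $\alpha_s\ge1$, and (1) is a one-state rule.

## 4 Theoretical Background

The lower and upper *speeds* of a run are

$$
\underline v=\liminf_{t\to\infty}\frac{-\ln\|x_t\|}{t},\qquad \overline v=\limsup_{t\to\infty}\frac{-\ln\|x_t\|}{t}.
$$

A speed $v$ corresponds to the convergence rate $e^{-v}$ in the terminology of [1]. Let $\mathcal F_t$ be generated by the mutations before generation $t$, and let $E_t$ and $P_t$ denote conditioning on $\mathcal F_t$. The following strong law for martingales is standard [12, Theorem 2.18].

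**Proposition 1.** *If $W_t$ is $\mathcal F_{t+1}$-measurable and $\sup_tE(W_t^2)<\infty$, then $T^{-1}\sum_{t<T}(W_t-E_tW_t)\to0$ almost surely.*

In the results below, $n$, $m$ and the mutation law are fixed, and $\lambda\to\infty$. The error terms are deterministic. They depend neither on the starting point nor on the choice of rule or factors.

**Proposition 2.** *Consider rule (1) with uniform mutations, and let*

$$
v_\lambda=\frac1{2n}\ln\frac{\lambda}{\ln\ln\lambda}\quad\text{(plus)},\qquad
v_\lambda=\frac1{2n}\ln\frac{2\lambda}{e\,\ln\lambda\,\ln\ln\lambda}\quad\text{(comma)}.
$$

1. *For all $\alpha_s$ and $\alpha_f$, almost surely $\overline v\le v_\lambda+o(1)$.*
2. *For the factors in Table 1, almost surely $\underline v\ge v_\lambda-o(1)$.*
3. *Suppose that factors are chosen for each $\lambda$ so that $\overline v\ge v_\lambda-o(1)$ with positive probability. Under plus selection, necessarily $(\alpha_s\alpha_f)^n\sim(\ln\ln\lambda)/\lambda$. Under comma selection, necessarily $\alpha_s^n\sim\frac12\ln\lambda$ and $\alpha_f^n\sim(\ln\ln\lambda)/\lambda$.*

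| | $\alpha_s^n$ | $\alpha_f^n$ |
|---|---|---|
| $(1,\lambda)$-ES | $\frac12\ln\lambda$ | $c/\lambda$ |
| $(1+\lambda)$-ES | $(\ln\lambda)^2$ | $c/(\lambda(\ln\lambda)^2)$ |

**Table 1.** Asymptotically optimal factors, with $c=\ln\ln\lambda+\ln\ln\ln\lambda$.

**Proposition 3.** *Consider admissible mutations and either type of selection.*

1. *For any positive $\mathcal F_t$-measurable step sizes $d_t$, almost surely $\overline v\le(1+o(1))\frac{\ln\lambda}{n}$.*
2. *For every $m$-state rule, almost surely $\overline v\le\left(\frac m{m+1}+o(1)\right)\frac{\ln\lambda}{n}$.*
3. *For each large $\lambda$, there is an $m$-state rule for which almost surely $\underline v\ge\frac m{m+1}\frac{\ln\lambda}{n}-O(\ln\ln\lambda)$. For $m=1$, it has the form (1).*

Since $m$ is arbitrary, the optimal speed over all step-size rules is $(1+o(1))(\ln\lambda)/n$. The last result concerns the Lyapunov function of [1],

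$$
U(x,d)=\ln(|x|+wd)-k\ln d,\qquad w>0,\quad 0\le k<1.
$$

Because $U-(1-k)\ln|x|$ is bounded below, a drift of $-a$ can be used to certify the speed $a/(1-k)$, which is slightly more than is extracted in [1].

**Proposition 4.** *Let $n=1$, and consider rule (1) with any $\lambda$ and either type of selection. If $E_tU(x_{t+1},d_{t+1})\le U(x_t,d_t)-a$ in every state, then $a/(1-k)\le2\ln2$.*

## 5 Convergence Rate Analysis

The analysis consists of five steps:

1. Describing the best offspring by an i.i.d. sequence.
2. Bounding the speed of rule (1) from above, for all factors.
3. Constructing Lyapunov functions that attain this bound.
4. Treating rules with memory.
5. Bounding the drift of $U$.

Throughout, $L=\ln\lambda$, and $\lambda$ is large in Steps 2 to 4. It is convenient to work with volumes, so let $A=\alpha_s^n$, $B=\alpha_f^n$ and

$$
X_t=\|x_t\|^n,\quad D_t=d_t^n,\quad r_t=\frac{\|x_t\|}{d_t},\quad \rho_t=r_t^n,\quad z_t=\lambda\rho_t,\quad \xi_t=\frac{\lambda\|y_t\|^n}{D_t}.
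$$

Generation $t$ is a success exactly when $\xi_t\le z_t$. Under rule (1),

$$
z_{t+1}=\begin{cases}\xi_t/A&\text{after a success,}\\ \xi_t/B&\text{after a failure (comma),}\\ z_t/B&\text{after a failure (plus).}\end{cases}\tag{2}
$$

The *gain* of generation $t$ is $G_t=\ln(X_t/X_{t+1})$. It is at most $0$ for a failure, and $n\overline v=\limsup_T T^{-1}\sum_{t<T}G_t$.

### Step 1: The best offspring

Let $\omega$ be the volume of the unit ball. Choose $M\ge1$ and $\kappa>0$ so that the mutation density is at most $M/\omega$ everywhere and at least $2^n\kappa/\omega$ on the unit ball. For uniform mutations, take $M=1$ and $\kappa=2^{-n}$.

**Lemma 1.** *There are $\mathcal F_{t+1}$-measurable variables $\eta_t$, independent of $\mathcal F_t$, with $P(\eta_t>u)=(1-u/\lambda)^\lambda$ for $0\le u\le\lambda$, such that the following hold.*

- *(a) $\eta_t\le M\xi_t$. In particular, the probability of success is at most $Mz_t$.*
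- *(b) If $r_t<1$ and $0\le u\le\lambda(1-r_t)^n$, then $P_t(\xi_t>u)\le e^{-\kappa u}$. If $r_t\ge1/2$, the probability of failure is at most $e^{-\kappa\lambda}$.*
- *(c) For uniform mutations, $\eta_t<\min(z_t,2^{-n}\lambda)$ implies success. Moreover, $\xi_t=\eta_t$ whenever $r_t<1$ and $\eta_t<\lambda(1-r_t)^n$.*

*Proof.* Let $q_t(u)/\lambda$ be the conditional probability that a given offspring lies in the ball of radius $d_t(u/\lambda)^{1/n}$ about the origin. Put $\eta_t=q_t(\xi_t)$. As $q_t$ is continuous and nondecreasing, $\eta_t/\lambda$ is conditionally the minimum of $\lambda$ independent uniform variables on $[0,1]$. The bound $q_t(u)\le Mu$ gives (a).

If $r_t<1$ and $u\le\lambda(1-r_t)^n$, the ball above lies within distance $d_t$ of $x_t$. Hence $q_t(u)\ge\kappa u$, and $q_t(u)=u$ for uniform mutations. This applies to $u=z_t$ when $r_t\le1/2$.

If $r_t\ge1/2$, consider the ball of radius $d_t/2$ centred on the segment $[0,x_t]$ at distance $d_t/2$ from $x_t$. Its points have norm at most $\|x_t\|$ and lie within distance $d_t$ of $x_t$, so $q_t(z_t)\ge\kappa\lambda$.

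Statements (b) and (c) follow, because $\eta_t<q_t(u)$ implies $\xi_t<u$. ∎

The $\eta_t$ are i.i.d., with mean $\lambda/(\lambda+1)$, and satisfy $P(\eta_t>u)\le e^{-u}$. Uniformly in $u\ge0$, $P(\eta_t>u)=e^{-u}+O(1/\lambda)$. The variables $\ell_t=\max(0,-\ln\eta_t)$ satisfy $P(\ell_t>u)\le e^{-u}$.

### Step 2: Proof of Proposition 2, parts 1 and 3

Fix $\epsilon\in(0,1/2)$, and put $\theta=(1+\epsilon)^n$ and $K=n\ln(1+1/\epsilon)\ge\ln\theta$. In this step, error terms in $\lambda$ may depend on $\epsilon$, but not on $A$ or $B$. Terms $o(T)$ refer to almost sure limits as $T\to\infty$ with everything else fixed. Since $\|x_{t+1}\|\ge\|x_t\|-d_t$,

$$
z_t>\theta\lambda\quad\Longrightarrow\quad G_t\le K. \tag{3}
$$

**Cycles.** After any initial failures, the run splits into *cycles*. Each is a maximal string of successes followed by a maximal string of failures, and the last one may be infinite. A cycle is *regular* if it consists of one success and one failure, and $\sqrt\lambda\le z_t\le\theta\lambda$ in its first generation. All other cycles are *irregular*.

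Consider a cycle, or an initial piece of one, of length $j$, whose last success is generation $\tau$. Its total gain is at most

$$
L+jK+\ell_\tau. \tag{4}
$$

Indeed, let $\sigma$ be its first success with $z_\sigma\le\theta\lambda$. By (3), each earlier success gains at most $K$, and if no such $\sigma$ exists, (4) follows at once. Since $A\ge1$,

$$
X_\sigma\le\theta D_\sigma,\qquad X_{\tau+1}=\xi_\tau D_\tau/\lambda\ge\eta_\tau D_\sigma/\lambda .
$$

Thus generations $\sigma,\dots,\tau$ together gain at most $L+K+\ell_\tau$, which proves (4).

An irregular cycle of length $2$ gains at most $K$ if it starts with $z_t>\theta\lambda$, and at most $L/2+\ell_\tau$ if it starts with $z_t<\sqrt\lambda$. Together with (4), this shows that every irregular cycle of finite length $j$ gains at most

$$
j(L/3+K)+\ell_\tau. \tag{5}
$$

Now let $\beta=\lambda AB$ and $\beta'=\min(\beta,L^3)$. Consider a block of $b$ consecutive regular cycles, with first success $\sigma$ and last success $\tau$. Then $X_\sigma\le\theta D_\sigma$, $D_\tau=(\beta/\lambda)^{b-1}D_\sigma$ and $X_{\tau+2}\ge\eta_\tau D_\tau/\lambda$. The block therefore gains at most

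$$
(b-1)(L-\ln\beta)+L+K+\ell_\tau\le b(L-\ln\beta')+3\ln L+K+\ell_\tau. \tag{6}
$$

**Summing the gains.** Let $N$ be the number of regular cycles contained in the first $T$ generations. Put $I=T-2N$ and $\phi=\liminf_T I/T$. Apply (5) to complete irregular cycles, and (4) to regular cycles and to the final piece. Since $E\ell_t\le1$, the strong law gives

$$
n\overline v\le L/2-\phi L/6+K+1. \tag{7}
$$

For a finer bound, apply (6) to the maximal blocks of regular cycles, of which there are at most $I+1$. At most $2I+2$ terms $\ell_\tau$ now occur, all with distinct indices. Each is at most $\sqrt L+\max(0,\ell_\tau-\sqrt L)$, and $E\max(0,\ell_t-\sqrt L)\le e^{-\sqrt L}$. Hence

$$
\sum_{t<T}G_t\le N(L-\ln\beta')+I\left(L/3+O(\sqrt L)\right)+e^{-\sqrt L}\,T+o(T).
$$

If $\beta\ge1$, then $0\le\ln\beta'\le3\ln L$, and substituting $N=(T-I)/2$ gives

$$
2n\overline v\le L-\ln\beta'-(1-o(1))\,\phi L/3+o(1). \tag{8}
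$$

**Frequency of irregular cycles.** Call $t$ *ready* if generation $t-1$ is a failure and $\sqrt\lambda\le z_t\le\theta\lambda$. This event belongs to $\mathcal F_t$. Every regular cycle, except possibly one at $t=0$, starts at a ready time. By Lemma 1(c), a ready time with $\eta_t<\sqrt\lambda$ is a success, and so starts a cycle.

Let $\mathcal E_t$ be a fixed condition on $(\eta_t,\eta_{t+1})$ with probability $p$. Proposition 1, applied separately to even and odd times, shows that $\mathcal E_t$ holds at no fewer than $pN-o(T)$ ready times $t<T$. This fact will be used twice. Define

$$
c=\lambda AB\ \text{ (plus)},\qquad c=\lambda B\ \text{ (comma)},\qquad c_0=(1-\epsilon)\theta^{-1}\ln L .
$$

*First, suppose that $c\le c_0$.* Take

$$
\mathcal E_t=\{\theta c<\eta_t<\sqrt\lambda\}\ \text{ (plus)},\qquad \mathcal E_t=\{\eta_t<\sqrt\lambda,\ \eta_{t+1}>\theta c\}\ \text{ (comma)}.
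$$

In both cases $p\ge\frac12L^{\epsilon-1}$. Suppose that $t$ is ready, that $\mathcal E_t$ holds, and that the cycle starting at $t$ is regular. By (2), the next cycle starts with $z_{t+2}=\lambda\xi_t/c$ (plus) or $z_{t+2}=\lambda\xi_{t+1}/c$ (comma). This exceeds $\theta\lambda$, so the next cycle is irregular.

Thus every ready time at which $\mathcal E_t$ holds yields an irregular cycle, starting at $t$ or $t+2$. Each such cycle is obtained at most twice and has length at least $2$. Therefore $I\ge pN-o(T)$, whence $\phi\ge p/(2+p)\ge p/3$. By (7),

$$
n\overline v\le L/2-L^\epsilon/36+K+1, \tag{9}
$$

which is below $nv_\lambda$ by an amount tending to infinity.

*Second, consider comma selection with $A\le L^2$.* Take $\mathcal E_t=\{\eta_t<\sqrt\lambda,\ \eta_{t+1}<\eta_t/A\}$. Replacing the two variables in turn by standard exponential ones gives

$$
p=\frac1{1+A}+O(1/\lambda)=\frac{1-o(1)}{1+A}.
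$$

If $t$ is ready and $\mathcal E_t$ holds, then $t$ is a success and $z_{t+1}=\xi_t/A>\eta_{t+1}$. By Lemma 1(c), $t+1$ is also a success, so the cycle starting at $t$ has length at least $3$. Hence $I\ge3pN-o(T)$, and

$$
\phi\ge\frac{3p}{2+3p}\ge\frac{3(1-o(1))}{2A+5}. \tag{10}
$$

**Conclusion.** By (9), only $c>c_0$ needs to be considered, and then (8) applies.

Under plus selection, $\beta'\ge c_0$, so $2n\overline v\le L-\ln c_0+o(1)$.

Under comma selection, $\beta=cA$. If $A>L^2$ or $\beta>L^3$, then $\beta'\ge L^2$, and (8) is below $2nv_\lambda$ by an amount tending to infinity. Otherwise, (8) and (10) give

$$
2n\overline v\le L-\ln c-\left[\ln A+\frac{(1-o(1))L}{2A+5}\right]+o(1). \tag{11}
$$

For $A\le\sqrt L$, the bracket is at least of order $\sqrt L$. For $A>\sqrt L$, it equals $\ln(L/2)+\ln u+(1-o(1))/u$, where $u=2A/L$. The function $\ln u+1/u$ has its unique minimum, $1$, at $u=1$. So the bracket is at least $\ln(L/2)+1-o(1)$, and it is within $o(1)$ of this value only if $A\sim L/2$.

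Since $\ln c_0=\ln\ln L-O(\epsilon)$ and $\epsilon$ is arbitrary, part 1 follows for both types of selection.

Under the hypothesis of part 3, (9) forces $\liminf c/\ln L\ge1$. Then (8), for plus selection, and (11), for comma selection, force $\ln c\le\ln\ln L+o(1)$. In the comma case, (11) also forces $A\sim L/2$. This proves part 3. ∎

### Step 3: Proof of Proposition 2, part 2

Given $A\ge e$ and a threshold $\rho_*\in[2^{-n},1)$, define

$$
J(\rho)=\min\{j\in\{0,1,2,\dots\}:\rho\le\rho_*A^j\}.
$$

This function measures by how much the step size is too small. It is nondecreasing and satisfies $J(A\rho)\le J(\rho)+1$, as well as $J(\rho/A)=J(\rho)-1$ for $\rho>\rho_*$. Also,

$$
\ln D_t+J(\rho_t)\ln A\ge\ln X_t. \tag{12}
$$

Under both types of selection, $\|x_{t+1}\|\le\|y_t\|\le\|x_t\|+d_t\|\mu_{1,t}\|$. If $D_{t+1}\ge\lambda^{-2}D_t$, it follows that $\rho_{t+1}\le\lambda^2(1+2\|\mu_{1,t}\|)^n\max(\rho_t,\rho_*)$. Hence

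$$
J(\rho_{t+1})\le J(\rho_t)+2L+1+n\ln(1+2\|\mu_{1,t}\|). \tag{13}
$$

Take $A$, $B$ and $c=\ln L+\ln\ln L$ from Table 1. Let $\rho_*=1-1/\ln L$ and $u_*=c\rho_*$. Then $u_*\ge c-2$, so $e^{-u_*}=O(1/(L\ln L))$. Define

$$
\Lambda=\frac{\ln(A/B)}{2-1/A},\qquad a=-\ln B-\Lambda=\Lambda(1-1/A)-\ln A. \tag{14}
$$

Then $\Lambda\sim L/2$ and, for both types of selection,

$$
a=\frac12\ln\frac1{AB}-\frac{\ln(A/B)}{4A-2}=nv_\lambda+o(1).
$$

The Lyapunov function is

$$
V_t=\ln D_t+\Lambda\big(h_t+J(\rho_t)\big),\qquad
h_t=\begin{cases}P_t(\text{success})&\text{(comma)},\\ \mathbf 1\{z_t>u_*/A\}&\text{(plus)}.\end{cases}
$$

By (12), $V_t\ge\ln X_t$. For fixed $\lambda$, the increments $\Delta V_t=V_{t+1}-V_t$ are bounded. Indeed, $\rho_{t+1}/\rho_t$ lies between positive constants when $r_t\ge2$, and both values of $J$ are bounded when $r_t\le2$. By Proposition 1, it suffices to show that, uniformly over all states,

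$$
E_t\Delta V_t\le-a+o(1). \tag{15}
$$

**Small step sizes: $\rho_t>\rho_*$.** By Lemma 1(b), the probability of failure is at most $e^{-\kappa\lambda}$, and in both cases $1-h_t\le e^{-\kappa\lambda}$. A success gives $\rho_{t+1}\le\rho_t/A$, and so lowers $J$ by at least $1$. A failure gives $\Delta V_t\le O(L^2)$ by (13). Thus $E_t\Delta V_t\le\ln A-\Lambda+o(1)$, and (15) follows from (14).

**A tail estimate for $\rho_t\le\rho_*$.** In the remaining cases, $J(\rho_t)=0$, and $J(\rho_{t+1})=0$ after a success. Moreover, $1-r_t\ge1/(n\ln L)$. By Lemma 1(c), $\xi_t=\eta_t$ except with probability at most $\delta=\exp(-\lambda/(n\ln L)^n)$. Since always $\xi_t\le2^n\lambda$,

$$
E_t\xi_t\le\frac\lambda{\lambda+1}+2^n\lambda\delta\le1,
$$

and

$$
E_tJ(\xi_t/c)=\sum_{j\ge0}P_t(\xi_t>u_*A^j)\le\sum_{j\ge0}e^{-u_*A^j}+O(L\delta)=o(1/L). \tag{16}
$$

**Comma selection, $\rho_t\le\rho_*$.** Write $s=h_t$. After a success, $h_{t+1}\le z_{t+1}=\xi_t/A$ by Lemma 1(a). Conditioning $\xi_t$ to lie below a threshold cannot raise its mean, so $E_t[\xi_t\mathbf 1\{\xi_t\le z_t\}]\le s$. After a failure, $h_{t+1}\le1$ and $\rho_{t+1}=\xi_t/c$. Therefore

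$$
E_t\Delta V_t\le s\big(\ln A-\Lambda(1-1/A)\big)+(1-s)(\ln B+\Lambda)+\Lambda E_tJ(\xi_t/c).
$$

By (14), the coefficients of $s$ and $1-s$ both equal $-a$. Now (16) gives (15).

**Plus selection, $z_t\le u_*/A$.** Here $h_t=0$. A success has probability at most $u_*/L^2$ and gives $\Delta V_t\le O(L)$. After a failure, $\rho_{t+1}=z_tA/c\le\rho_*$, so $\Delta V_t\le\ln B+\Lambda=-a$. This gives (15).

**Plus selection, $u_*/A<z_t\le\lambda\rho_*$.** Here $h_t=1$. After a success,

$$
\Delta V_t=\ln A-\Lambda+\Lambda\mathbf 1\{\xi_t>u_*\}\le-a+\Lambda J(\xi_t/c).
$$

After a failure, $z_t<\xi_t$, and so

$$
\Delta V_t\le\ln B+\Lambda J(z_tA/c)\le\ln B+\Lambda+\Lambda J(\xi_t/c)=-a+\Lambda J(\xi_t/c).
$$

Again (16) gives (15). ∎

### Step 4: Proof of Proposition 3

**Upper bounds.** Let $R_t=\max(1,\|\mu_{1,t}\|,\dots,\|\mu_{\lambda,t}\|)$ and $e_t=n\ln(2R_t)+\ln M+\ell_t$. By Jensen's inequality,

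$$
E\ln R_t\le j^{-1}\ln\big(1+\lambda E\|\mu_{1,t}\|^j\big)\qquad\text{for every }j\ge1.
$$

Thus $Ee_t=o(L)$, and the strong law shows that the time average of $e_t$ converges to this value.

If $r_t\ge2R_t$, then $G_t\le n\ln2\le e_t$. If $r_t<2R_t$, a success gains $\ln(z_t/\xi_t)\le L+e_t$ by Lemma 1(a). So in all cases

$$
G_t\le L+e_t, \tag{17}
$$

which proves part 1.

Next, if generations $t$ and $t+1$ are successes and $d_{t+1}\ge d_t$, then

$$
G_t+G_{t+1}\le L+e_t+e_{t+1}. \tag{18}
$$

For $r_t\ge2R_t$, this follows from $G_t\le e_t$ and (17). Otherwise, it follows from $X_t\le(2R_t)^nD_t$ and $X_{t+2}\ge\eta_{t+1}D_t/(M\lambda)$.

Consider $m+1$ consecutive generations of an $m$-state rule. If one of them is a failure, its gain is at most $0$. If all are successes, two of them start in the same internal state. The factors applied in between have product at least $1$, so one of these factors is at least $1$, and (18) applies to two adjacent generations of the group. In either case, applying (17) to the other generations bounds the total gain of the group by $mL+\sum e_t$. Summing over disjoint groups proves part 2.

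**The optimal rule.** Put $A=L^5$ and $B=L^5/\lambda$, and use the states $1,\dots,m$ as follows.

- A failure multiplies $D_t$ by $B$ and leads to state $1$.
- A success in state $i<m$ multiplies $D_t$ by $B$ and leads to state $i+1$.
- A success in state $m$ multiplies $D_t$ by $A$ and keeps the state.

The only cycle of successes is the loop at $m$, so this is an $m$-state rule. For $m=1$, it has the form (1).

Define $J$ with $\rho_*=2^{-n}$, and let $j_0=\lceil\ln(1/B)/\ln A\rceil=O(L)$. If $i$ is the state at time $t$, put

$$
H_t=\begin{cases}0&\text{if }i=m\text{ and }z_t\le L^{-4},\\ i+mJ(\rho_t)+m(m-i)j_0&\text{if }\rho_t>\rho_*,\\ i&\text{otherwise.}\end{cases}
$$

Let

$$
V_t=\ln D_t+\frac{L}{m+1}H_t,\qquad a=\frac{mL}{m+1}-5\ln L .
$$

Since $H_t\ge mJ(\rho_t)$, inequality (12) gives $V_t\ge\ln X_t$. Direct substitution shows that $\Delta V_t\le-a$ in each of two situations: the factor is $B$ and $H_{t+1}\le H_t+1$, or the factor is $A$ and $H_{t+1}\le H_t-m$.

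Call generation $t$ *good* in the following cases:

- $\rho_t>\rho_*$, and the generation is a success;
- $\rho_t\le\rho_*$, $H_t>0$ and $\xi_t\le L$;
- $H_t=0$, $\xi_t\le L$, and the generation is a failure.

By Lemma 1, a generation fails to be good with conditional probability at most $e^{-\kappa\lambda}+e^{-\kappa L}+ML^{-4}=O(L^{-4})$. Every good generation is in one of the two situations above, as is checked next.

Suppose that $\rho_t>\rho_*$. In state $m$, the value of $J$ drops by at least $1$, so $H_{t+1}\le H_t-m$. In state $i<m$, it rises by at most $j_0$, so

$$
H_{t+1}\le i+1+m(J(\rho_t)+j_0)+m(m-i-1)j_0=H_t+1 .
$$

Suppose that $\rho_t\le\rho_*$, so that $X_{t+1}\le LD_t/\lambda$. If the factor is $B$, then $\rho_{t+1}\le L^{-4}\le\rho_*$. Hence $H_{t+1}$ is at most the index of the new state, which is at most $H_t+1$. If the factor is $A$, then $H_t=m$ and $z_{t+1}\le L^{-4}$, so $H_{t+1}=0$.

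For generations that are not good, use (13) and $mJ(\rho_t)\le H_t\le mJ(\rho_t)+m+m^2j_0$. Altogether, for a constant $C$ independent of $\lambda$,

$$
\Delta V_t\le-a+W_t,\qquad W_t=CL^2(1+\|\mu_{1,t}\|)\,\mathbf 1\{t\text{ is not good}\}.
$$

The Cauchy–Schwarz inequality gives $E_tW_t=O(1)$, and $\sup_tE(W_t^2)<\infty$. Proposition 1 yields $n\underline v\ge a-O(1)$, which proves part 3. ∎

### Step 5: Proof of Proposition 4

With $r=|x|/d$, the function $U$ can be written in two ways:

$$
U=(1-k)\ln d+\ln(r+w)=(1-k)\ln|x|+\chi(r),\qquad \chi(r)=\ln(r+w)-(1-k)\ln r .
$$

A success does not decrease $d$. By the first form, it lowers $U$ by at most $\ln(1+r/w)$. A failure neither decreases $|x|$ nor increases $d$.

If $k\le1/2$, consider a state with $r=w$. After a failure, the new value of $U$ is at least $\ln|x|-k\ln d=U-\ln2$. Both outcomes thus lower $U$ by at most $\ln2$, and $a\le\ln2\le2(1-k)\ln2$.

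If $k>1/2$, consider a state with $r=w(1-k)/k$, which minimizes $\chi$. By the second form, a failure cannot lower $U$. A success lowers it by at most $\ln(1/k)$. By convexity, $a\le\ln(1/k)\le2(1-k)\ln2$. ∎

## 6 Conclusions

For spherical functions and uniform mutations, the optimal speed of the success-based rule (1) was determined up to $o(1)$ as $\lambda\to\infty$, under both types of selection, together with factors that attain it. To leading order, it is half of the optimum over all step-size rules. For all admissible mutations, rules with $m$ states raise this fraction to $m/(m+1)$ and no further. The function $U$ cannot certify any unbounded growth of the speed. The Lyapunov functions that do so follow the sharp change in the probability of success near $r=\lambda^{-1/n}$.

These results concern progress per generation, in fixed dimension and for large $\lambda$. They do not identify the best factors for the small populations that [1] recommends when function evaluations are counted. That problem remains open, as do the lower-order terms for Gaussian mutations and the case of heavy-tailed mutations.
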